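# Optimal Approximation Tradeoffs for Decentralized Online Continuous Submodular Maximization with Mixed Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized online continuous submodular maximization (D-OCSM) over a convex set $\mathcal K$, known reductions achieve the ratio $1-1/e$ if all local rewards are monotone, and $(1-\nu)/4$ otherwise, where $\nu=\min_{x\in\mathcal K}\|x\|_\infty$. We ask what a network containing both kinds of learners can achieve. We prove that the optimal pairs of ratios for the two kinds are exactly $\big(1-e^{-\lambda},\,(1-\nu)\lambda(1-\lambda)\big)$ with $\lambda\in[1/2,1]$. Moreover, one algorithm competes with the best $\lambda$ in hindsight with $\tilde O(n\rho^{-1/4}\sqrt T)$ regret, for $n$ learners and spectral gap $\rho$. It uses one stochastic gradient per learner per round, and is never told which functions are monotone. Finally, when queries must be feasible, we determine the optimal tradeoff for a centralized learner that sees only the global function. It is strictly worse than that of a network whose learners know their own types, provided $\mathcal K$ contains the origin.

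## 1 Introduction

In decentralized online learning, $n$ learners sit at the nodes of a graph and exchange information with their neighbors by gossip. At round $t\in[T]$, learner $i$ picks $x_t^i$ from a convex set $\mathcal K\subseteq[0,1]^d$ and then obtains feedback on a local reward $f_t^i$. Its decision is evaluated on the global reward $f_t=\sum_{j=1}^nf_t^j$. In D-OCSM, the local rewards are non-negative and DR-submodular, and performance is measured by the $\alpha$-regret
$$\alpha\max_{y\in\mathcal K}\sum_{t=1}^Tf_t(y)-\sum_{t=1}^Tf_t(x_t^i).$$

Wan et al. (2026) reduce this problem to decentralized online convex optimization (D-OCO) and obtain $O(n\rho^{-1/4}\sqrt{T\log n})$ bounds. Let $\hat x$ be the point proposed by the D-OCO algorithm, and let $\underline x\in\mathcal K$ attain $\nu=\min_{x\in\mathcal K}\|x\|_\infty$. For monotone rewards, they play $\hat x$ and achieve $\alpha=1-1/e$. For general rewards, they play $(\hat x+\underline x)/2$ and achieve $\alpha=(1-\nu)/4$.

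However, the learners of a network need not be of one type. Some may measure coverage, which is monotone, while others measure diversity, which is not. This raises two issues. First, a single non-monotone learner lowers the guarantee for everyone to $(1-\nu)/4$. The two reductions cannot run side by side, because they play different points and the learners must reach consensus. Second, the right compromise depends on how much of the optimal reward is monotone, which no learner knows in advance. We therefore ask which pairs of ratios a mixed network can achieve, and whether it can learn the best pair.

In this paper, we answer both questions. For $\lambda\in[1/2,1]$, define
$$a(\lambda)=1-e^{-\lambda},\qquad b(\lambda)=(1-\nu)\lambda(1-\lambda),\qquad \bar a(\lambda)=\lambda-\lambda^2/2 .$$

- First, for every $\lambda$, we give a reduction to D-OCO with ratio $a(\lambda)$ on the monotone rewards and $b(\lambda)$ on the others. The types may be unknown and may change every round. No better pair is attainable with polynomially many queries.
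- Second, we compete with the best $\lambda$ in hindsight, at the cost of a polylogarithmic factor in the regret. This is our main algorithmic result. It rests on a linearization that holds jointly in the comparator and in $\lambda$.
- Finally, we consider queries restricted to $\mathcal K$. With access only to the global function, the optimal pairs are $(\bar a(\lambda),b(\lambda))$. If $\mathbf 0\in\mathcal K$, learners who know their own types still achieve $(a(\lambda),b(\lambda))$.

**Table 1.** Guarantees for mixed networks, all with $\tilde O(n\rho^{-1/4}\sqrt T)$ regret. The last column is the best overall ratio when $\nu=0$ and half of the optimal reward is monotone.

| Reference | Queries | Knowledge needed | Ratios (monotone, other) | Example |
|---|---|---|---|---|
| Wan et al. (2026) | $\mathcal K$ | none | $(1-\nu)/4,\ (1-\nu)/4$ | $0.25$ |
| Theorem 1 | $[0,1]^d$ | $\lambda$ | $a(\lambda),\ b(\lambda)$ | $0.358$ |
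| Theorem 2 | $[0,1]^d$ | none | $a(\lambda),\ b(\lambda)$ for the best $\lambda$ | $0.358$ |
| Theorem 4(i) | $\mathcal K$ | $\lambda$ | $\bar a(\lambda),\ b(\lambda)$ | $1/3$ |
| Theorem 4(ii) | $\mathcal K\ni\mathbf 0$ | $\lambda$, own type | $a(\lambda),\ b(\lambda)$ | $0.358$ |

## 2 Related Work

### 2.1 Decentralized Online Continuous Submodular Maximization

Boosting turns DR-submodular rewards into linear ones (Zhang et al., 2022, 2024), and Pedramfar and Aggarwal (2024) formulate it as a general reduction. Wan et al. (2026) combine it with the accelerated D-OCO algorithms of Wan et al. (2025). Lu et al. (2026b) study the decentralized problem with a separation oracle. In these works, one ratio applies to all local functions.

For general convex sets, the ratio $(1-\nu)/4$ is due to Du (2022), and Mualem and Feldman (2023) prove its optimality. For downward-closed sets, Lu et al. (2026a) achieve $1/e$ with $O(\sqrt T)$ regret by linearizing the measured continuous greedy method of Feldman et al. (2011). Aggarwal and Du (2026) raise this ratio to $2\sqrt3-3$. For monotone functions with feasible queries, the optimal ratio is $1-1/e$ if $\mathbf 0\in\mathcal K$ and $1/2$ in general (*The Origin Matters*, arXiv:2612.41940).

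### 2.2 Objectives of Mixed Type

Separate ratios for two summands have been studied offline, for a submodular function plus a linear one (Sviridenko et al., 2017) or a concave one (Mitra et al., 2021). Mualem et al. (2024) decompose the decision set instead. Mualem and Feldman (2022) study partially monotone functions. Under downward-closed constraints, they show that several standard algorithms interpolate linearly between their monotone and non-monotone ratios.

**Discussions.** For general convex sets, our results show that linear interpolation between the two optimal ratios is impossible in a mixed network. Our first reduction uses the flow of Feldman et al. (2011) and the weights of Lu et al. (2026a). The change is to run the flow backward from the decision, which removes the need for downward-closedness. Our second reduction borrows random blocking from Zhang et al. (2019), and the familiar device of a master algorithm over geometrically spaced parameters. The joint linearization is new. Our lower bounds use the symmetry gap method (Mirrokni et al., 2008; Vondrák, 2013), which Aggarwal and Lu (2026) extend to gradient oracles. They build on the hard instance of Mualem and Feldman (2023).

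## 3 Main Results

After the preliminaries, we present two reductions, a matching lower bound, and the results for feasible queries. The proofs are in the appendices.

### 3.1 Preliminaries

Let $\mathcal X=[0,1]^d$. Inequalities, exponentials and the product $\odot$ of vectors are coordinatewise.

**Assumption 1.** $\mathcal K\subseteq\mathcal X$ is compact and convex, and $\|x\|\le R$ on $\mathcal K$.

**Assumption 2.** Each $f_t^i:\mathcal X\to\mathbb R_+$ is continuously differentiable and DR-submodular, i.e., $x\le y$ implies $\nabla f_t^i(x)\ge\nabla f_t^i(y)$.

**Assumption 3.** The functions are fixed before the game. A query of $f_t^i$ at $x\in\mathcal X$ returns $\tilde\nabla f_t^i(x)$, which has conditional mean $\nabla f_t^i(x)$ and norm at most $G$.

**Assumption 4.** The gossip matrix is supported on the graph, symmetric, doubly stochastic and positive semidefinite, with spectral gap $\rho>0$.

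**Remark.** This is the model of Wan et al. (2026). The functions are $G$-Lipschitz, and concave along non-negative directions.

To avoid labelling functions by type, define
$$\underline f(y)=\min_{y\le z\le\mathbf 1}f(z),\qquad V_\lambda(f,y)=a(\lambda)\,\underline f(y)+b(\lambda)\big(f(y)-\underline f(y)\big).$$
Note that $a\ge\bar a\ge b$. Hence $V_\lambda(f,y)=a(\lambda)f(y)$ for monotone $f$, and $V_\lambda(f,y)\ge b(\lambda)f(y)$ always. Our performance measure is
$$\operatorname{Reg}(T,i,\lambda)=\max_{y\in\mathcal K}\sum_{t=1}^T\sum_{j=1}^nV_\lambda(f_t^j,y)-\sum_{t=1}^Tf_t(x_t^i).$$

We use a deterministic D-OCO algorithm $\mathcal D$ as a black box. Suppose it runs for $Q$ rounds over a compact convex set of radius $R'$, with adaptively chosen reward vectors satisfying $\|g_q^j\|\le G'$. We say that $\mathcal D$ has *rate* $\Gamma$ if its decisions $z_q^j$ always satisfy, for all $i$ and all feasible $z$,
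$$\sum_{q,j}\langle g_q^j,z-z_q^i\rangle\le nG'R'\,\Gamma(Q),\qquad \sum_{q,j}\|z_q^j-z_q^i\|\le nR'\,\Gamma(Q).\tag{1}$$
Together, these imply
$$\sum_{q,j}\langle g_q^j,z-z_q^j\rangle\le 2nG'R'\,\Gamma(Q).\tag{2}$$

Under Assumption 4, the algorithm AD-FTRL has rate $O(\rho^{-1/4}\sqrt{Q\log 2n})$. Its projection-free variant has rate $O(Q^{3/4}+\rho^{-1/4}\sqrt{Q\log 2n})$. The regret bounds are Theorems 1 and 5 of Wan et al. (2025). The consensus bounds are recorded in the proofs of Corollaries 1 and 2 of Wan et al. (2026). As in those works, we assume that block sizes divide the horizon.

### 3.2 Reduction Based on a Backward Path

The natural compromise is to play $(1-\lambda)\underline x+\lambda\hat x$. Boosting, however, weights the gradients differently for the two types. We look instead for a path on which one weight serves both.

Given piecewise constant directions $v_s\in\mathcal K$ for $s\in[0,\lambda]$, define
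$$p=(1-\lambda)\underline x+\int_0^\lambda v_s\,ds,\qquad u_s=\mathbf 1-(\mathbf 1-p)\odot\exp\Big(\int_s^\lambda v_r\,dr\Big).\tag{3}$$
The path ends at $u_\lambda=p\in\mathcal K$, but need not start at the origin or stay in $\mathcal K$.

**Lemma 1.** *We have $u_s\in\mathcal X$. Let $f$ satisfy Assumption 2, and let $\xi_s=(\mathbf 1-u_s)\odot\nabla f(u_s)$. Then $\frac{d}{ds}f(u_s)=\langle\xi_s,v_s\rangle$ away from the breakpoints, and for all $y\in\mathcal K$,*
$$\langle\xi_s,y\rangle+f(u_s)\ge\underline f(y)+(1-\nu)(1-\lambda)e^{\lambda-s}\big(f(y)-\underline f(y)\big).\tag{4}$$

Integrating the right side of (4) against $e^{s-\lambda}$ gives exactly $V_\lambda(f,y)$. This leads to the following algorithm.

> **Algorithm 1** (input: $\mathcal D$ and $\lambda$). At each round $t$, each learner $i$ does the following.
> 1. Get $\hat x_t^i\in\mathcal K$ from $\mathcal D$, and play $x_t^i=(1-\lambda)\underline x+\lambda\hat x_t^i$.
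> 2. Draw $s$ uniformly from $[0,\lambda]$, and query at $u=\mathbf 1-(\mathbf 1-x_t^i)\odot\exp((\lambda-s)\hat x_t^i)$.
> 3. Send the reward vector $g_t^i=\lambda e^{s-\lambda}(\mathbf 1-u)\odot\tilde\nabla f_t^i(u)$ to $\mathcal D$.

**Theorem 1.** *Under Assumptions 1–3, if $\mathcal D$ has rate $\Gamma$, then Algorithm 1 ensures, for every $i$,*
$$\mathbb E[\operatorname{Reg}(T,i,\lambda)]\le3nGR\,\Gamma(T).$$

**Remark.** The choice $\lambda=1$ recovers the ratio $1-1/e$. The choice $\lambda=1/2$ keeps the ratio $(1-\nu)/4$ on all rewards and raises it to $1-e^{-1/2}\approx0.393$ on the monotone ones.

### 3.3 Reduction Based on a Joint Linearization

To learn $\lambda$, one could run Algorithm 1 on a grid of $P$ values. The copies must share one query per round, so the usual analysis gives at best $\sqrt{PT}+T/P^2$, which is of order $T^{3/5}$. We will instead make one path serve a whole interval of values.

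The idea is that early points of the path in (4) give relatively more credit to the non-monotone part than late points do. Tilting the weight $e^{s-\lambda}$ therefore moves the pair of ratios. A suitable tilt moves it along the tangent of the curve $(a,b)$, and the tangent dominates the curve because $a$ and $b$ are concave.

A *window* is an interval $[\ell,\ell+w]\subseteq[1/2,1)$ with $0<16w\le1-\ell-w$. A *state* is a triple $(x^+,x^-,\mu)\in\mathcal K\times\mathcal K\times[0,1]$. Given both, set
$$\lambda=\ell+w\mu,\qquad E=e^{-\lambda/2},\qquad \Sigma=\frac{2(2\lambda-1)}{\lambda(1-\lambda)},$$
and define the tilt
$$\zeta(s)=\begin{cases}-\dfrac{\Sigma}{1-E}-\dfrac{E^2}{(1-E)^2},&0\le s\le\lambda/2,\\[2mm]\ \ \dfrac{E\,\Sigma}{1-E}+\dfrac{E^2}{(1-E)^2},&\lambda/2<s\le\lambda.\end{cases}$$
Next, let
$$\psi^+(s)=1+(1-\mu)w\zeta(s),\qquad\psi^-(s)=1-\mu w\zeta(s),\qquad\kappa(s)=w\int_s^\lambda e^{r-\lambda}\zeta(r)\,dr.$$
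The decision $p$ and the path $u_s$ of the state are given by (3) with
$$v_s=\mu\psi^+(s)\,x^++(1-\mu)\psi^-(s)\,x^-.$$
Its feedback at position $s$ is
$$g^\pm=\lambda e^{s-\lambda}\psi^\pm(s)\,\xi_s,\qquad g^0=\langle g^+,x^+\rangle-\langle g^-,x^-\rangle+\lambda\kappa(s)\langle\xi_s,v_s\rangle.\tag{5}$$
All three quantities are linear in the single gradient $\nabla f(u_s)$.

**Lemma 2.** *We have $v_s\in\mathcal K$. Let $f$ satisfy Assumption 2, and let $s$ be uniform on $[0,\lambda]$. For all $y\in\mathcal K$ and $\lambda^*=\ell+w\mu^*$ with $\mu^*\in[0,1]$,*
$$V_{\lambda^*}(f,y)-f(p)\le\mathbb E_s\big[\mu^*\langle g^+,y-x^+\rangle+(1-\mu^*)\langle g^-,y-x^-\rangle+g^0(\mu^*-\mu)\big].$$
*Moreover:*

1. *If (5) is computed from a gradient estimate of norm at most $G$, then $\|g^\pm\|\le2G$ and $|g^0|\le4GR$.*
2. *Two states in one window satisfy $\|p-\tilde p\|\le\|x^+-\tilde x^+\|+\|x^--\tilde x^-\|+3R|\mu-\tilde\mu|$.*

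Thus three D-OCO instances handle a window, and $O(\log T)$ windows suffice. For $T\ge2$, let $P=\lceil17\ln T\rceil$ and $\lambda_k=1-\frac12(16/17)^k$. Each $[\lambda_{k-1},\lambda_k]$ with $k\in[P]$ is a window, and $1-\lambda_P\le1/T$.

> **Algorithm 2** (input: $\mathcal D$). For each $k\in[P]$, create instances $\mathcal D_k^+,\mathcal D_k^-$ over $\mathcal K$ and $\mathcal D_k^0$ over $[0,1]$. Create a master instance over the probability simplex on $[P]$. Split the rounds into blocks of length $2P$. In block $q$, each learner $i$ does the following.
> 1. For each $k$, get a state from $\mathcal D_k^+,\mathcal D_k^-,\mathcal D_k^0$, and compute its decision $p_{q,k}^i$ in window $k$.
> 2. Get $\pi_q^i$ from the master, draw $k\sim\pi_q^i$, and play $p_{q,k}^i$ throughout the block.
> 3. Assign the following $2P$ queries to the rounds of the block by a uniformly random permutation.
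>    - For each $k$, query the path of state $k$ at a uniform position, and compute (5).
>    - For each $k$, draw $z$ uniformly from $[0,1]$, and compute $r_{q,k}^i=\langle\tilde\nabla f_t^i(zp_{q,k}^i),p_{q,k}^i\rangle$.
> 4. Send the feedback of window $k$ to $\mathcal D_k^+,\mathcal D_k^-,\mathcal D_k^0$, and send $r_q^i\in\mathbb R^P$ to the master. Every instance advances by one round, using a common gossip step.

**Theorem 2.** *Under Assumptions 1–3, if $\mathcal D$ has rate $\Gamma$, then Algorithm 2 ensures, for every $i$,*
$$\mathbb E\Big[\max_{\lambda\in[1/2,1]}\operatorname{Reg}(T,i,\lambda)\Big]\le14P^2nGR\,\Gamma\Big(\frac T{2P}\Big)+2nGR.$$

To express this as an ordinary approximate regret, define
$$\alpha^*(m)=\max_{\lambda\in[1/2,1]}\big(m\,a(\lambda)+(1-m)\,b(\lambda)\big).$$

**Corollary 1.** *Suppose that Assumptions 1–4 hold, and that monotone functions contribute a fraction $m$ of the total reward of some best fixed decision. Without knowing $m$, Algorithm 2 with AD-FTRL has expected $\alpha^*(m)$-regret*
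$$O\big(nGR\,\rho^{-1/4}\sqrt{T\log 2n}\,\log^{3/2}T\big).$$
*With the projection-free variant, the bound has an additional term $O(nGR\,T^{3/4}\log^{5/4}T)$.*

**Remark.** Each learner uses one gradient per round. On average per round, it also uses one projection onto $\mathcal K$ (or one linear optimization) and gossips $O(d)$ numbers.

The corollary also holds if all functions are $m$-monotone in the sense of Mualem and Feldman (2022), because then $\underline f(y)\ge mf(y)$. We do not claim that $\alpha^*(m)$ is optimal for that class.

### 3.4 Optimality of the Tradeoff

The tradeoff is unavoidable even offline, with known types and exact oracles.

**Theorem 3.** *Fix $\nu\in[0,1)$, $m\in[0,1]$ and $\varepsilon>0$. There are $c_0,C_0>0$ such that, for infinitely many $d$, there exist a polytope $\mathcal K\subseteq\mathcal X$ with $\min_{x\in\mathcal K}\|x\|_\infty=\nu$ and a random triple $(f^1,f^2,y)$ with the following properties.*

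1. *Both functions satisfy Assumption 2, their values and gradient norms are at most $C_0$, and $f^1$ is monotone.*
2. *$y\in\mathcal K$, $f^1(y)\ge m$ and $f^2(y)\ge1-m$.*
3. *Suppose a randomized algorithm makes at most $e^{c_0d}$ queries in $\mathcal X$, each returning the values and gradients of both functions. Then its output $x\in\mathcal K$ satisfies $\mathbb E[f^1(x)+f^2(x)]\le\alpha^*(m)+\varepsilon$.*

Fix a network in which some, but not all, learners are promised monotone rewards. Consider the benchmark that weights their rewards by $\alpha_1\ge0$ and the remaining rewards by $\alpha_2\ge0$. Call $(\alpha_1,\alpha_2)$ *attainable* if some algorithm with $\operatorname{poly}(d,T)$ queries has expected regret $\operatorname{poly}(d,G)\,T^{1-\Omega(1)}$ against this benchmark, on every decision set with parameter $\nu$.

**Corollary 2.** *For $\nu<1$, the pair $(\alpha_1,\alpha_2)$ is attainable if and only if $\alpha_1\le a(\lambda)$ and $\alpha_2\le b(\lambda)$ for some $\lambda\in[1/2,1]$.*

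**Remark.** In particular, keeping the ratio $1-1/e$ for the monotone learners leaves ratio zero for the others.

### 3.5 Feasible Queries

Algorithms 1 and 2 may query outside $\mathcal K$. If this is forbidden, we modify Algorithm 1 using a measure $\omega$ on $[0,\lambda]$ of total mass $|\omega|\le1$. The learner draws $s\sim\omega/|\omega|$ and sends $|\omega|\,\tilde\nabla f_t^i\big((1-s)\underline x+s\hat x_t^i\big)$ to $\mathcal D$.

Let $\omega_1$ have density $e^{s-\lambda}$. Let $\omega_2$ have density $(1-\lambda)^2/(1-s)^3$ if $\lambda<1$, and be a mass $1/2$ at $s=1$ if $\lambda=1$. For $\lambda=1/2$, the choice $\omega_2$ is exactly the first reduction of Wan et al. (2026).

**Theorem 4.** *Under the conditions of Theorem 1, the bound $3nGR\,\Gamma(T)$ holds with queries in $\mathcal K$ in both of the following cases.*

*(i) All learners use $\omega_2$, and $a(\lambda)$ is replaced by $\bar a(\lambda)$ in $V_\lambda$.*

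*(ii) $\mathbf 0\in\mathcal K$, and learners use $\omega_1$ on functions they know to be monotone and $\omega_2$ on the rest. The benchmark weights these functions by $a(\lambda)$ and $b(\lambda)$, respectively.*

**Theorem 5.** *If queries must lie in $\mathcal K$ and return only the value and gradient of $f^1+f^2$, then Theorem 3 holds with $\alpha^*(m)$ replaced by*
$$\bar\alpha(m)=\max_{\lambda\in[1/2,1]}\big(m\,\bar a(\lambda)+(1-m)\,b(\lambda)\big).$$

**Remark.** The function $f=f^1+f^2$ satisfies $\underline f(y)\ge f^1(y)$, so Theorem 4(i) with $n=1$ matches Theorem 5. For $\nu=0$, we have $\bar\alpha(m)=1/(4-2m)$, which is below $\alpha^*(m)$ for every $m>0$. Hence two learners who know their types and query their own functions can beat every efficient centralized learner that queries only the sum.

## 4 Conclusion

We have determined the optimal pairs of ratios for D-OCSM with monotone and non-monotone learners over general convex sets. The best pair can be learned with $\tilde O(\sqrt T)$ regret from one gradient per round. It remains open whether the factor $\log^{3/2}T$ can be removed, and what the optimal pairs are for downward-closed sets.

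## Appendix A. Analysis of Algorithm 1

In Appendices A and B, write
$$M=\underline f(y)\ge0,\qquad H=f(y)-M\ge0,\qquad c=(1-\nu)(1-\lambda).$$
We use a continuous form of a sampling bound of Mualem and Feldman (2022). If $\tau\in[0,1]$ and $\mathbf 0\le z\le\tau(\mathbf 1-y)$, then
$$f(y+z)\ge M+(1-\tau)H.\tag{6}$$
For $\tau=0$ this is an equality. Otherwise $y\le y+z/\tau\le\mathbf 1$, and concavity along $z$ gives $f(y+z)\ge(1-\tau)f(y)+\tau M$.

### A.1 Proof of Lemma 1

Fix a coordinate and omit its index. Since $1-p\le1-\int_0^\lambda v_r\,dr\le\exp(-\int_0^\lambda v_r\,dr)$, we have $0\le u_0\le u_s\le p\le1$.

Let $D=\int_0^\lambda(1-v_r)\,dr\in[0,\lambda]$. Then $1-p\ge c+D$ and $\int_s^\lambda v_r\,dr\ge\lambda-s-D$. Since $c\le1-D$ and $(1-D)e^D\le1$, we also have
$$c(e^D-1)\le(1-D)(e^D-1)\le D.$$
Therefore
$$1-u_s\ge(c+D)e^{-D}e^{\lambda-s}\ge c\,e^{\lambda-s}.$$

Differentiating (3) gives $\dot u_s=v_s\odot(\mathbf 1-u_s)$, which proves the formula for the derivative. Concavity along $(\mathbf 1-u_s)\odot y$ gives
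$$\langle\xi_s,y\rangle+f(u_s)\ge f\big(u_s+(\mathbf 1-u_s)\odot y\big)=f\big(y+u_s\odot(\mathbf 1-y)\big).$$
Now (4) follows from (6) with $\tau=1-ce^{\lambda-s}$. ∎

We will also use the consequence
$$\int_0^\lambda e^{s-\lambda}\big(\langle\xi_s,v_s\rangle+f(u_s)\big)\,ds=f(p)-e^{-\lambda}f(u_0).\tag{7}$$

### A.2 Proof of Theorem 1

Let $y$ maximize the benchmark. It is deterministic by Assumption 3. Apply Lemma 1 to $f=f_t^j$ with $v_s\equiv\hat x_t^j$. Multiply (4) by $e^{s-\lambda}$, integrate, and use (7) together with $f(u_0)\ge0$. This gives
$$V_\lambda(f_t^j,y)-f_t^j(x_t^j)\le\int_0^\lambda e^{s-\lambda}\langle\xi_s,y-\hat x_t^j\rangle\,ds=\mathbb E\big[\langle g_t^j,y-\hat x_t^j\rangle\mid\text{past}\big].\tag{8}$$
Since $\|g_t^j\|\le G$, inequality (2) bounds the expected sum of (8) over $t$ and $j$ by $2nGR\,\Gamma(T)$. Moreover,
$$f_t^j(x_t^j)-f_t^j(x_t^i)\le G\|\hat x_t^j-\hat x_t^i\|.$$
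By (1), these terms sum to at most $nGR\,\Gamma(T)$. ∎

### A.3 Proof of Theorem 4

The reward vectors have norm at most $G$, so it suffices to prove the analogue of (8). Let $p_s=(1-s)\underline x+s\hat x$ and $F(s)=f(p_s)$.

*(i)* As in Bian et al. (2017), split $y-p_s$ into its positive and negative parts. Concavity along each part gives
$$\langle\nabla f(p_s),y-p_s\rangle\ge f(p_s\vee y)+f(p_s\wedge y)-2F(s).$$
Let $\tau=1-(1-s)(1-\nu)$. Then $\|p_s\|_\infty\le\tau$, so $(p_s\vee y)-y\le\tau(\mathbf 1-y)$ and (6) applies. Since $\hat x-p_s=(1-s)\dot p_s$,
$$\langle\nabla f(p_s),y-\hat x\rangle\ge M+(1-s)(1-\nu)H-2F(s)-(1-s)F'(s).$$

For $\lambda=1$, set $s=1$ and divide by two. For $\lambda<1$, integrate against $\omega_2$. The last two terms, multiplied by the density, are the derivative of $-(1-\lambda)^2(1-s)^{-2}F(s)$. Also $|\omega_2|=\bar a(\lambda)$ and $\int(1-s)\,d\omega_2=\lambda(1-\lambda)$. In both cases,
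$$\int\langle\nabla f(p_s),y-\hat x\rangle\,d\omega_2\ge\bar a(\lambda)M+b(\lambda)H-F(\lambda).$$

*(ii)* The last bound is at least $b(\lambda)f(y)-F(\lambda)$, which covers the functions that use $\omega_2$. For monotone $f$, we have $\nabla f\ge\mathbf 0$, so
$$\langle\nabla f(p_s),y\rangle\ge\langle\nabla f(p_s),(p_s\vee y)-p_s\rangle\ge f(y)-F(s).$$
Here $p_s=s\hat x$, so $\langle\nabla f(p_s),\hat x\rangle=F'(s)$. Integrating against $e^{s-\lambda}$ gives
$$\int\langle\nabla f(p_s),y-\hat x\rangle\,d\omega_1\ge a(\lambda)f(y)-F(\lambda).\qquad∎$$

## Appendix B. Analysis of Algorithm 2

### B.1 Proof of Lemma 2

**The tilt.** The integrals of $e^{s-\lambda}$ over the two halves of $[0,\lambda]$ are $E(1-E)$ and $1-E$. Substituting the two values of $\zeta$ gives
$$\int_0^\lambda e^{s-\lambda}\zeta(s)\,ds=E^2=a'(\lambda),\qquad\int_0^\lambda\zeta(s)\,ds=-\frac{\lambda\Sigma}2=\frac{1-2\lambda}{1-\lambda}.\tag{9}$$
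In particular, $c\int_0^\lambda\zeta=b'(\lambda)$. Since $E<0.78$, $0\le(1-\lambda)\Sigma\le2$ and $1-\lambda\le1/2$,
$$(1-\lambda)|\zeta|\le\frac2{0.22}+\frac12\Big(\frac{0.78}{0.22}\Big)^2<16.$$
As $16w\le1-\lambda$, we get $|w\zeta|\le1$. Hence $\psi^\pm\in[0,2]$, $\psi^++\psi^-\le3$ and $|\kappa|\le1$, which proves claim 1. Also $\mu\psi^++(1-\mu)\psi^-=1$, so $v_s\in\mathcal K$.

**The main inequality.** Define
$$\theta(s)=\mu^*\psi^+(s)+(1-\mu^*)\psi^-(s)=1+(\lambda^*-\lambda)\zeta(s)\ge0.$$
Multiply (4) by $e^{s-\lambda}\theta(s)$ and integrate. By (9) and the concavity of $a$ and $b$,
$$\begin{aligned}\int_0^\lambda e^{s-\lambda}\theta(s)\big(\langle\xi_s,y\rangle+f(u_s)\big)ds&\ge\big(a(\lambda)+(\lambda^*-\lambda)a'(\lambda)\big)M+\big(b(\lambda)+(\lambda^*-\lambda)b'(\lambda)\big)H\\&\ge V_{\lambda^*}(f,y).\end{aligned}\tag{10}$$
To evaluate the left side, use the identity
$$\theta y=\mu^*\psi^+(y-x^+)+(1-\mu^*)\psi^-(y-x^-)+v_s+(\mu^*-\mu)(\psi^+x^+-\psi^-x^-).$$
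Also, $\kappa(\lambda)=0$ and $\kappa(0)=we^{-\lambda}$, so integration by parts gives
$$\int_0^\lambda e^{s-\lambda}w\zeta(s)f(u_s)\,ds=we^{-\lambda}f(u_0)+\int_0^\lambda\kappa(s)\langle\xi_s,v_s\rangle\,ds.$$
By these two identities, (5) and (7), the left side of (10) equals
$$\mathbb E_s\big[\mu^*\langle g^+,y-x^+\rangle+(1-\mu^*)\langle g^-,y-x^-\rangle+g^0(\mu^*-\mu)\big]+f(p)-(1-\lambda^*+\lambda)e^{-\lambda}f(u_0).$$
The last term is non-positive, which proves the inequality.

**Claim 2.** By (9), we have $p=(1-\lambda)\underline x+\beta x^++(\lambda-\beta)x^-$, where
$$\beta=\int_0^\lambda\mu\psi^+(s)\,ds=\mu\lambda+\mu(1-\mu)\,w\,\frac{1-2\lambda}{1-\lambda}\in[0,\lambda].$$
So $p$ is $1$-Lipschitz in each of $x^+$ and $x^-$. Since $d\lambda/d\mu=w\le(1-\lambda)/16$,
$$\Big|\frac{d\beta}{d\mu}\Big|\le\lambda+w+\frac w{1-\lambda}+\frac{w^2}{4(1-\lambda)^2}\le1.2.$$
Thus $\partial p/\partial\mu=w(x^--\underline x)+\frac{d\beta}{d\mu}(x^+-x^-)$ has norm at most $3R$. ∎

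### B.2 Proof of Theorem 2

The benchmark is deterministic, so we may fix $y$ and $\lambda^*$. Write $\Gamma=\Gamma(T/(2P))$. Let $\bar f_q^j$ and $\bar V_q^j$ be the averages of $f_t^j$ and $V_{\lambda^*}(f_t^j,y)$ over block $q$.

Condition on the earlier blocks. All states and master decisions are then fixed, and each query falls in a uniformly random round. So the response to a query of learner $j$ is an unbiased gradient of $\bar f_q^j$.

First suppose that $\lambda^*$ lies in window $k^*$. The expected regret against $(y,\lambda^*)$ is $2P\,\mathbb E[S_1+S_2+S_3]$, where
$$\begin{aligned}S_1&=\sum_{q,j}\big(\bar V_q^j-\bar f_q^j(p_{q,k^*}^j)\big),\\S_2&=\sum_{q,j}\Big(\bar f_q^j(p_{q,k^*}^j)-\sum_k\pi_{q,k}^i\bar f_q^j(p_{q,k}^j)\Big),\\S_3&=\sum_{q,j,k}\pi_{q,k}^i\big(\bar f_q^j(p_{q,k}^j)-\bar f_q^j(p_{q,k}^i)\big).\end{aligned}$$

For $S_1$, average Lemma 2 over the rounds of each block. The coefficient $\mu^*$ does not depend on $q$ or $j$, so (2) applies to each of the three instances of window $k^*$. By claim 1,
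$$\mathbb E[S_1]\le\big(4\mu^*+4(1-\mu^*)+8\big)nGR\,\Gamma=12nGR\,\Gamma.$$

For $S_2$, the conditional mean of $r_{q,k}^j$ is $\bar f_q^j(p_{q,k}^j)-\bar f_q^j(\mathbf 0)$, and $\|r_q^j\|\le\sqrt P\,GR$. The term $\bar f_q^j(\mathbf 0)$ cancels because the entries of $e_{k^*}-\pi_q^i$ sum to zero. By (1),
$$\mathbb E[S_2]=\mathbb E\sum_{q,j}\langle r_q^j,e_{k^*}-\pi_q^i\rangle\le\sqrt P\,nGR\,\Gamma.$$

For $S_3$, claim 2 and the consensus bound in (1) give
$$S_3\le G\sum_k\sum_{q,j}\|p_{q,k}^j-p_{q,k}^i\|\le5P\,nGR\,\Gamma.$$
Since $P\ge12$, the expected regret is at most $14P^2nGR\,\Gamma$.

Now suppose that $\lambda^*>\lambda_P$, and let $\delta=1-\lambda_P\le1/T$. Concavity gives
$$a(\lambda^*)\le a(\lambda_P)+\delta e^{-\lambda_P}=(1-\delta)a(\lambda_P)+\delta.$$
Also $b(\lambda^*)\le b(\lambda_P)\le(1-\delta)b(\lambda_P)+\delta$. Hence $V_{\lambda^*}(f,y)\le(1-\delta)V_{\lambda_P}(f,y)+\delta f(y)$. Since $f(y)-f(x)\le2GR$ for $x\in\mathcal K$,
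$$V_{\lambda^*}(f,y)-f(x)\le(1-\delta)\big(V_{\lambda_P}(f,y)-f(x)\big)+2\delta GR.$$
Summing over $t$ and $j$, and applying the first case to $\lambda_P$, completes the proof. ∎

### B.3 Proof of Corollary 1

At the given best decision $y$,
$$\sum_{t,j}V_\lambda(f_t^j,y)\ge\big(m\,a(\lambda)+(1-m)\,b(\lambda)\big)\sum_tf_t(y).$$
Maximize over $\lambda$, and substitute the two rates from Section 3.1 into Theorem 2. ∎

## Appendix C. Analysis of the Lower Bounds

We assume $\varepsilon<1/4$ and prove the bounds with error $5\varepsilon$, which suffices after rescaling $\varepsilon$.

### C.1 A Common Construction

We use a logarithmic cutoff, following the idea of Vondrák (2013).

**Lemma 3.** *For every $\eta>0$, there are $\delta\in(0,1)$ and a smooth $\tau:\mathbb R^2\to[0,1]$ with the following properties. We have $\tau=0$ for $\|(u,v)\|\le\delta$ and $\tau=1$ for $\|(u,v)\|\ge1$. Moreover, $\Delta(u,v)=\tau(u,v)\,uv$ satisfies*
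$$|\Delta_{uu}|,\ |\Delta_{vv}|,\ |\Delta_{uv}-\tau|\le\eta.$$

*Proof.* Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\Lambda\ge1$ and $r=\|(u,v)\|$, let $\tau=\varphi(1+\Lambda^{-1}\ln r)$ and $\delta=e^{-\Lambda}$. The first derivatives of $\tau$ are $O(1/(\Lambda r))$, and its second derivatives are $O(1/(\Lambda r^2))$. By the product rule, the three quantities are $O(1/\Lambda)$. Take $\Lambda$ large. ∎

**Parameters.** We choose them in the following order.

1. Take $(\Delta_1,\delta_1)$ from Lemma 3 with $\eta=\varepsilon$.
2. Take an integer $k\ge2$ with $1/k\le\min\{1-\nu,\ \delta_1/4,\ \varepsilon/(2\ln(1/\varepsilon))\}$.
3. Take $(\Delta_2,\delta_2)$ from Lemma 3 with $\eta=\varepsilon/k^2$.
4. Set $\delta=\min\{\delta_1/4,\ \delta_2/3,\ \varepsilon/2\}$.

**The decision set.** Let $d=(2k+1)N$. The coordinates form $N$ groups $(X_{r,1},\dots,X_{r,k},Y_{r,1},\dots,Y_{r,k},Z_r)$. Let $\mathcal K$ be the product of $N$ copies of
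$$\operatorname{conv}\big(\{(\mathbf 0,\nu\mathbf 1,0)\}\cup\{(e_i,\mathbf 1-e_i,1):i\in[k]\}\big).$$

Draw independent uniform *marks* $i_1,\dots,i_N\in[k]$. Let $X$ and $Y$ be the averages of the marked coordinates $X_{r,i_r}$ and $Y_{r,i_r}$. Let $X_0$ and $Y_0$ be the averages of the unmarked ones, and let $Z$ be the average of the $Z_r$. Set
$$\sigma=(k-1)X_0,\qquad S=X+\sigma,\qquad\bar Y=\big(Y+(k-1)Y_0\big)/k.$$
The quantities $S$, $\bar Y$ and $Z$ do not depend on the marks. All these forms have non-negative coefficients. So it suffices to check monotonicity and DR-submodularity in the variables $(X,X_0,Y,Y_0,Z)$.

At a point of $\mathcal K$, write $\lambda=Z\in[0,1]$. Then
$$S=\lambda,\qquad1-\bar Y=(1-\nu)(1-\lambda)+\lambda/k.\tag{11}$$
In particular, $\bar Y\ge\nu$ on $\mathcal K$, so $\min_{x\in\mathcal K}\|x\|_\infty=\nu$. Let $y$ use the vertex indexed by $i_r$ in group $r$. At $y$, we have $(X,X_0,Y,Y_0,Z)=(1,0,0,1,1)$.

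**Hiding the marks.** Call a point *balanced* if $|X-S/k|<\delta$ and $|Y-\bar Y|<\delta$. This is an open condition. For a fixed point, $X$ and $Y$ are averages of $N$ independent variables in $[0,1]$, with $\mathbb EX=S/k$ and $\mathbb EY=\bar Y$. By Hoeffding's inequality, the point is unbalanced with probability at most $4e^{-2N\delta^2}$.

Suppose that, at balanced query points, the oracle's answers agree with reference answers that do not depend on the marks. Fix the algorithm's randomness, and run it on the reference answers. Its queries and output are then independent of the marks. With $c_0=\delta^2/(2k+1)$, they are all balanced except with probability at most
$$4(e^{c_0d}+1)e^{-2N\delta^2}\le8e^{-N\delta^2}.$$
When they are all balanced, induction over the queries shows that the real run equals the reference run.

Every function below is a fixed $C^1$ function of the five averages, so its values and gradient norms are bounded independently of $N$. The exceptional event therefore contributes at most $\varepsilon$ to the expected reward when $N$ is large. It remains to check the agreement of the oracle, and to bound the reward at balanced points of $\mathcal K$.

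**The non-monotone function.** Let
$$\bar F=S(1-\bar Y),\qquad F=X(1-Y)+(k-1)X_0(1-Y_0).$$
Both are non-negative and have entrywise non-positive Hessians. Expanding gives $F=\bar F-\frac{k-1}k(X-X_0)(Y-Y_0)$. Define
$$h=\bar F-\frac{k-1}k\,\Delta_2(X-X_0,Y-Y_0)+\frac\varepsilon{2k^2}\big(4k^2-(S+k\bar Y)^2\big).$$

The first two terms sum to $(1-\tau)\bar F+\tau F\ge0$, where $\tau$ is the cutoff of $\Delta_2$. By Lemma 3, their Hessian in $(X,X_0,Y,Y_0)$ is entrywise within $\varepsilon/k^2$ of $(1-\tau)\nabla^2\bar F+\tau\nabla^2F$. The last term lies in $[0,2\varepsilon]$, and each entry of its Hessian is at most $-\varepsilon/k^2$. Hence $h$ is non-negative and DR-submodular. At $y$ we have $\tau=1$, so $h(y)\ge1$.

At a balanced point, $|X-X_0|=\frac k{k-1}|X-S/k|<2\delta$, and likewise $|Y-Y_0|<2\delta$. Since $2\sqrt2\,\delta<\delta_2$, the term $\Delta_2$ vanishes there. So on the open set of balanced points, $h$ equals a function independent of the marks. By (11), at balanced points of $\mathcal K$,
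$$h\le b(\lambda)+3\varepsilon.\tag{12}$$
Finally, $a$, $\bar a$ and $b$ are non-decreasing on $[0,1/2]$. Allowing $\lambda\in[0,1]$ therefore changes neither $\alpha^*$ nor $\bar\alpha$.

### C.2 Proof of Theorem 3

Let $B(X)=e^{-X}$ for $X\le\varepsilon$, and $B(X)=e^{-\varepsilon}(1+\varepsilon-X)$ for $\varepsilon<X\le1$. This function is $C^1$, positive, decreasing and convex. It satisfies $B(X)\le e^{-X}$ and $B(1)\le\varepsilon$.

Let $\chi$ be smooth, concave and non-decreasing, equal to the identity on $[0,1-2\varepsilon]$, and constant on $[1-\varepsilon,1]$. Define
$$\phi=\frac{\chi\big(1-e^{-\sigma}B(X)\big)}{1-2\varepsilon}.$$
The inner function has non-negative, non-increasing partial derivatives, and composition with $\chi$ preserves this. So $\phi$ is non-negative, monotone and DR-submodular. Also $\phi(y)\ge1$.

At a balanced point, we claim that $\phi=\chi(1-e^{-S})/(1-2\varepsilon)$. If $S\ge\ln(1/\varepsilon)$, both arguments of $\chi$ are at least $1-\varepsilon$. Otherwise $X<S/k+\delta\le\varepsilon$, so $B(X)=e^{-X}$.

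Take $f^1=m\phi$ and $f^2=(1-m)h$. At balanced points, their values and gradients do not depend on the marks. By (11) and (12), the reward at a balanced point of $\mathcal K$ is at most
$$\frac{m\,a(\lambda)}{1-2\varepsilon}+(1-m)\big(b(\lambda)+3\varepsilon\big)\le\alpha^*(m)+4\varepsilon.\qquad∎$$

### C.3 Proof of Corollary 2

Sufficiency follows from Theorem 1 and $R\le\sqrt d$.

For necessity, the pairs dominated by some $(a(\lambda),b(\lambda))$ form a closed, downward-closed subset of $\mathbb R^2$. It is convex because $a$ and $b$ are concave. If $(\alpha_1,\alpha_2)$ lies outside it, separation gives $m\in[0,1]$ and $\varepsilon>0$ with
$$m\alpha_1+(1-m)\alpha_2\ge\alpha^*(m)+2\varepsilon.$$

Take the instance of Theorem 3. In every round, give $f^1$ to a learner promised monotone rewards, $f^2$ to a learner without the promise, and zero to the rest. If $T$ is polynomial in $d$ and $d$ is large, Theorem 3 applies to each decision. The expected regret is then at least $\varepsilon T$. Taking $T$ to be a sufficiently high power of $d$ contradicts attainability. ∎

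### C.4 Proof of Theorem 5

Here the two summands may each depend on the marks. We arrange that the dependence cancels in their sum near balanced points of $\mathcal K$.

Let $J(W)=4W-W^2/2$. On $[0,1]\times[0,2]\times[0,1]$, define
$$\Phi(X,z,Z)=z+X(2-Z)+\Delta_1(X,Z-z)+\varepsilon J(X+z+Z).$$
By Lemma 3, with $\tau$ now the cutoff of $\Delta_1$,
$$\Phi_{Xz}=-(\Delta_1)_{uv}-\varepsilon\le-\tau\le0,\qquad\Phi_{XZ}=-1+(\Delta_1)_{uv}-\varepsilon\le\tau-1\le0.$$
Every other second derivative equals $(\Delta_1)_{uu}-\varepsilon$ or $\pm(\Delta_1)_{vv}-\varepsilon$, and is also non-positive. So $\Phi$ is DR-submodular, and its gradient is smallest at the corner $(1,2,1)$.

Near that corner, $\tau=1$ and $\Phi=z+2X-Xz+\varepsilon J(X+z+Z)$. The gradient of this expression vanishes at the corner. Hence $\Phi$ is monotone. It is non-negative because $\Phi(0,0,0)=0$.

Let $\chi_1:[0,\infty)\to[0,2]$ be smooth, concave and non-decreasing, and equal to the identity on $[0,3/2]$. Define
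$$\phi_1=\tfrac12\Phi\big(X,\chi_1(\sigma),Z\big),\qquad\phi_2=\tfrac12\sigma(1-Z).$$
Both are non-negative and DR-submodular. The function $\phi_1$ is monotone, and $\phi_1(y)=\frac12\Phi(1,0,1)\ge1$. Take
$$f^1=m\phi_1,\qquad f^2=m\phi_2+(1-m)h.$$
These satisfy properties 1 and 2 of Theorem 3.

Consider a balanced point of $\mathcal K$. By (11), $\sigma\le1$ and $Z-\sigma=X<1/k+\delta\le\delta_1/2$. So in a neighborhood of this point in $\mathcal X$, we have $\chi_1(\sigma)=\sigma$ and $\Delta_1(X,Z-\sigma)=0$. In that neighborhood,
$$\phi_1+\phi_2=\tfrac12S(2-Z)+\tfrac\varepsilon2J(S+Z),$$
which does not depend on the marks. Thus the value and the full gradient of $f^1+f^2$ do not depend on the marks at balanced feasible queries.

Finally, $S=Z=\lambda$ and $J\le8$ at such a point. By (12), its reward is at most
$$m\big(\bar a(\lambda)+4\varepsilon\big)+(1-m)\big(b(\lambda)+3\varepsilon\big)\le\bar\alpha(m)+4\varepsilon.\qquad∎$$
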